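# A Short Proof of the Out-of-Distribution Error Formula for In-Context Learning with Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained for in-context regression on one set of features can fail on another. For a one-layer softmax model, Deng, Sow, Lin and Liang computed this out-of-distribution (OOD) error exactly, and then analyzed fine-tuning and forgetting. We give short, self-contained proofs. In feature coordinates, gradient descent acts separately on each column of the attention matrix. During training, symmetry keeps this matrix proportional to one orthogonal projection, and the OOD formula follows by matrix multiplication. During fine-tuning, it suffices to follow the largest incorrect weight, which stays largest and falls fastest. The argument needs no assumption on the correlations between the two feature sets, and it accounts for the overshoot of the last gradient step. We also correct the range of two constants in the original fine-tuning theorem.

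## 1 Introduction

In in-context learning (ICL), a trained transformer solves a new task from the examples in its prompt. Regression tasks [2] are a standard setting for studying how gradient descent (GD) produces this ability. Convergence is known for linear attention [10], and for softmax attention on orthonormal features [3].

Deng, Sow, Lin and Liang [1] asked what the softmax model does when the features change. Their main theorem [1, Theorem 5.1] gives the attention weights and the prediction error on any new orthonormal feature set. Two further theorems describe fine-tuning on the new features and its effect on the old ones [1, Theorems 5.5 and 5.6]. Their proofs, the only ones we know, track the weights entry by entry. The OOD formula rests on ten lemmas, two of them imported from [3], and the other two theorems use five more.

This paper makes three contributions.

1) We prove the OOD formula in full from one change of coordinates and one symmetry. The proof identifies the whole trained matrix and works for every step size. It uses neither token-level gradients nor an outside convergence theorem.

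2) We prove the fine-tuning bounds with two more short lemmas. The original argument first shows that every incorrect weight decreases, which requires a special form of the shift and a lower bound on the target loss. We avoid this step, so our bounds hold for arbitrary shifts.

3) We obtain the forgetting formula, again for arbitrary shifts, as a single matrix product.

The $\Theta$-estimates printed in [1, Theorem 5.5] are false for some shifts. We prove the explicit inequalities that they summarize and a corrected form of the estimates. We also prove the printed form for large $K$, under the conditions in Appendix E.

## 2 Related Work

**In-context learning:** The model and its two types of attention weights come from Huang, Cheng and Liang [3]. So do the gradient formulas that we rederive in (9), and the idea of bounding the running time by the growth of the correct weight. Reduction by symmetry is also a known technique. Wang, Wei, Hsu and Lee [9] show that GD for sparse token selection keeps an attention block proportional to the centering matrix. Tsiolis et al. [6, Appendix E.2] use the same symmetry for gradient flow on the softmax squared loss in classification.

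**OOD generalization and fine-tuning:** For linear attention, distribution shift is studied in [4, 10] and fine-tuning in [5]. The closest work is [1], whose theorems we reprove. It already contains the conservation of column sums and the entrywise training symmetry. It also contains the factorization (10) with its use to preserve order, and the monotonicity used in our Lemma C.2 [1, Lemmas F.3 and D.11]. Our change is to use the factorization only for pairs that include the largest incorrect weight, where its sign is automatic. Convexity then makes it unnecessary to follow the smallest weight. Related no-crossing properties for other softmax objectives appear in [7] and [8, Proposition 6].

## 3 Preliminaries

**In-Context Learning:** We use the setting of [1]. A feature set consists of $K\ge2$ orthonormal vectors in $\mathbb R^d$. A prompt has inputs $x_1,\dots,x_N$, among which each feature occurs equally often. The labels are $y_i=\langle w,x_i\rangle$ with $w\sim\mathcal N(0,I_d)$. The query $x_{\rm query}$ is a uniformly random feature, and $w$ is independent of the inputs and the query.

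**Self-Attention Layer:** After the reparameterization of [1, 3], the model has one trainable matrix $Q\in\mathbb R^{d\times d}$ and predicts
$$
\hat y_{\rm query}=\frac{\sum_i y_i\exp(x_i^\top Qx_{\rm query})}{\sum_i\exp(x_i^\top Qx_{\rm query})}.
$$

## 4 OOD Generalization and Fine-tuning

Let $\mathbf V=[v_1,\dots,v_K]$ hold the training features and $\mathbf U=[u_1,\dots,u_K]$ the OOD features. Put $\mathbf M=\mathbf V^\top\mathbf U$ and $\bar v=K^{-1/2}\sum_kv_k$.

**Training Loss and Algorithm:** For prompts built from $\mathbf V$, let
$$
L^{\rm(tr)}_{v_k}(Q)=\tfrac12\,\mathbb E\big[\mathbf 1_{\{x_{\rm query}=v_k\}}(\hat y_{\rm query}-\langle w,v_k\rangle)^2\big].
$$
Training runs GD with step size $\eta>0$ on $\sum_kL^{\rm(tr)}_{v_k}$, starting from $Q^{(0)}=0$. It ends at the first time $T_1$ at which all $K$ losses are at most $\epsilon/K$. We take $0<\epsilon<\frac{K-1}{2K}$, since for larger $\epsilon$ no training takes place.

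**OOD Testing and Fine-tuning:** Define $L^{\rm(ft)}_{u_k}$ in the same way for prompts built from $\mathbf U$. Its value at $Q^{(T_1)}$ is the OOD error. Fine-tuning continues GD on $\sum_kL^{\rm(ft)}_{u_k}$ with the same step size and stopping rule, and takes $T_2$ steps.

**Exact Stopping:** We say that a loss *stops exactly* if it equals $\epsilon/K$ when it first meets the threshold. The analysis in [1] takes the training losses to stop exactly (see Section 4 there). We state our results both with and without this convention.

## 5 Main Results

**Two types of attention weights.** For distinct features $x,x'$ of the same set, write
$$
\alpha_x^{(t)}=x^\top Q^{(t)}x,\qquad \beta^{(t)}_{x',x}=x'^\top Q^{(t)}x.
$$
These are the correct and incorrect weights of the query $x$. The differences $\alpha_x-\beta_{x',x}$ are its *margins*. Throughout,
$$
\kappa=\frac K{K-1},\qquad
\alpha^*=\alpha^*_{K,\epsilon}=\frac1\kappa\log\left(\frac{K-1}{\sqrt\epsilon}\Big(\sqrt{\tfrac K{2(K-1)}}-\sqrt\epsilon\Big)\right).
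$$

### 5.1 OOD generalization

**Theorem 5.1.** *For every $\eta>0$, training ends at a time $T_1\le1+K^2\alpha^*/(2\eta\epsilon)$, and*
$$
Q^{(T_1)}=\kappa a\,(\mathbf V\mathbf V^\top-\bar v\bar v^\top).\tag{1}
$$
*Here $a=\alpha^*$ under exact stopping, and $\alpha^*\le a\le\alpha^*+\frac\eta{2K}$ in general. Consequently,*
$$
\begin{aligned}
\alpha_{u_k}^{(T_1)}&=\kappa a\big([\mathbf M^\top\mathbf M]_{k,k}-\langle u_k,\bar v\rangle^2\big),\\
\beta_{u_n,u_k}^{(T_1)}&=\kappa a\big([\mathbf M^\top\mathbf M]_{n,k}-\langle u_n,\bar v\rangle\langle u_k,\bar v\rangle\big).
\end{aligned}\tag{2}
$$
*With these weights, the OOD error is*
$$
L^{\rm(ft)}_{u_k}(Q^{(T_1)})=\frac{\big(\sum_{n\ne k}e^{\beta_{u_n,u_k}}\big)^2+\sum_{n\ne k}e^{2\beta_{u_n,u_k}}}{2K\big(e^{\alpha_{u_k}}+\sum_{n\ne k}e^{\beta_{u_n,u_k}}\big)^2}.\tag{3}
$$

Equations (2) and (3) with $a=\alpha^*$ are [1, Theorem 5.1]. By (1), the trained matrix is a positive multiple of the orthogonal projection onto $\operatorname{span}(\mathbf V)\cap\bar v^\perp$. Any query in its kernel has all weights zero, which gives both cases of [1, Corollary 5.2].

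**Corollary 5.2.** *If $u_k=\bar v$ or $u_k\perp\operatorname{span}(\mathbf V)$, then at time $T_1$ the query $u_k$ gives attention $1/K$ to every OOD feature.*

### 5.2 Fine-tuning Analysis

Define the cumulative updates
$$
\Delta_k^{(t)}=\alpha_{u_k}^{(T_1+t)}-\alpha_{u_k}^{(T_1)},\qquad
\Lambda_{n,k}^{(t)}=\beta_{u_n,u_k}^{(T_1)}-\beta_{u_n,u_k}^{(T_1+t)}.
$$
Consider the $K-1$ margins of $u_k$ at time $T_1$, which are given by (2). Let $\mu_k$ be their minimum, $\bar\mu_k$ their mean, and $\omega_k$ their maximum minus their minimum. Let $\tau_k$ be the first $t\ge0$ with $L^{\rm(ft)}_{u_k}(Q^{(T_1+t)})\le\epsilon/K$.

**Theorem 5.3.** *Let $\mathbf U$ be any feature set, and suppose $\eta\le K(1+e^{\mu_k})$ for all $k$. Then $\tau_1,\dots,\tau_K$ and $T_2$ are at most $\operatorname{poly}(K,1/\epsilon,1/\eta)$. For all $t\ge 0$ and $n\neq k$,*
$$
\Big|\Lambda^{(t)}_{n,k}-\frac{\Delta_k^{(t)}}{K-1}\Big|\le\omega_k.\tag{4}
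$$
*Moreover,*
$$
\alpha^*-\frac{\bar\mu_k}\kappa\ \le\ \Delta_k^{(\tau_k)}\ \le\ \Big(\alpha^*-\frac{\mu_k}\kappa\Big)_++\frac\eta{2K}.\tag{5}
$$
*If the loss of $u_k$ stops exactly, the upper bound improves to $\alpha^*-\mu_k/\kappa$.*

The step-size condition holds whenever $\eta\le K$. It also holds under the condition $\eta\le\min_{n\ne k}\exp(-\beta^{(T_1)}_{u_n,u_k})$ of [1, Theorem F.4], because $\alpha^{(T_1)}_{u_k}\ge0$. We now specialize to the shifts considered in [1].

**Assumption 5.4.** $\mathbf M=\operatorname{diag}(\gamma_1,\dots,\gamma_K)$, with every $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$.

**Corollary 5.5.** *Under Assumption 5.4 and the step-size condition of Theorem 5.3,*
$$
\Delta_k^{(\tau_k)}=\Big(1-\gamma_k^2-\frac{\gamma_k\gamma_\alpha}K\Big)a+\rho,\qquad
\Lambda_{n,k}^{(\tau_k)}=\frac{\Delta_k^{(\tau_k)}+\gamma_k\gamma_\beta\,a}{K-1},\tag{6}
$$
*where $|\gamma_\alpha|,|\gamma_\beta|\le\gamma_{\max}-\gamma_{\min}$ and $|\rho|\le\frac\eta{2K}$. These three numbers may depend on the indices. Under exact stopping in both phases, $a=\alpha^*$ and $\rho=0$.*

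Sorting the $\tau_k$ gives the times $t_1\le\dots\le t_K$ of [1, Theorem 5.5]. Since $\alpha^*=\Theta(\log(K/\sqrt\epsilon))$ for $\epsilon\le1/8$, the identities (6) have the form of the estimates in that theorem. The difference is the range of $\gamma_\alpha$ and $\gamma_\beta$, which Appendix E shows must be changed.

The last result describes the fine-tuned model on the original features.

**Theorem 5.6.** *Let $D^{(t)}$ have diagonal entries $\Delta^{(t)}_k$ and $(n,k)$ entry $-\Lambda^{(t)}_{n,k}$ for $n\ne k$. For all $\mathbf U$, $\eta$ and $t$,*
$$
\mathbf V^\top Q^{(T_1+t)}\mathbf V=\mathbf V^\top Q^{(T_1)}\mathbf V+\mathbf MD^{(t)}\mathbf M^\top.
$$
*In particular, under Assumption 5.4,*
$$
\alpha_{v_k}^{(T_1+t)}=\alpha_{v_k}^{(T_1)}+\gamma_k^2\Delta_k^{(t)},\qquad
\beta_{v_n,v_k}^{(T_1+t)}=\beta_{v_n,v_k}^{(T_1)}-\gamma_n\gamma_k\Lambda_{n,k}^{(t)}.
$$
*The loss $L^{\rm(tr)}_{v_k}(Q^{(T_1+t)})$ is the right side of (3), evaluated at the weights of $v_k$ at time $T_1+t$.*

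Taking $t=T_2$ gives [1, Theorem 5.6].

## 6 Conclusion

Training produces a multiple of one projection, and this determines the OOD error. Fine-tuning is controlled by the largest incorrect weight of each query, whatever the shift. **Limitations:** Like the main theorems of [1], our results concern one layer, orthonormal features, and balanced noiseless prompts. We do not revisit the case studies or the extensions to noisy and randomly sampled prompts in the appendices of [1].

## A Supporting Lemma

**Notations.** Put $h=\eta/K$, and let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. For $z\in\mathbb R^K$, write $p=\operatorname{softmax}(z)$ and
$$
\ell_k(z)=\tfrac12\|p-e_k\|^2=\tfrac12\Big[\Big(\sum_{n\ne k}p_n\Big)^2+\sum_{n\ne k}p_n^2\Big].\tag{7}
$$
If all margins $z_k-z_n$ with $n\ne k$ equal $s$, then $\ell_k(z)$ equals
$$
\phi(s)=\frac{K(K-1)}{2(e^s+K-1)^2}.\tag{8}
$$
This function is strictly decreasing, and the solution of $\phi(s)=\epsilon$ is $s=\kappa\alpha^*>0$.

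**Lemma A.1.** *Let $\mathbf W$ be $\mathbf V$ or $\mathbf U$, and let $z$ be column $k$ of $Z=\mathbf W^\top Q\mathbf W$. The loss of the $k$th feature of $\mathbf W$ is $\ell_k(z)/K$. A GD step on the sum of these losses replaces $z$ by $z-hg$, where $g=\nabla\ell_k(z)$. If the step changes $Z$ by $\delta Z$, it changes $Q$ by $\mathbf W\,\delta Z\,\mathbf W^\top$. Finally,*
$$
\sum_ng_n=0,\qquad -g_k=2p_k\ell_k(z)\in(0,\tfrac12],\qquad g_n=p_n(p_n+p_k-\|p\|^2)\quad(n\ne k).\tag{9}
$$

*Proof.* The query is feature $k$ with probability $1/K$. In that case, since the prompt is balanced, feature $n$ receives total attention $p_n$. The prediction error is $w^\top\mathbf W(p-e_k)$, whose mean square is $\|p-e_k\|^2$. This gives the loss.

By the chain rule, the gradient of the total loss in $Q$ is $\frac1K\mathbf WG\mathbf W^\top$, where column $k$ of $G$ is $\nabla\ell_k(Ze_k)$. Both update rules follow from $\mathbf W^\top\mathbf W=I$.

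From $\partial p/\partial z_n=p_n(e_n-p)$ we get $g_n=p_n\langle e_n-p,\,p-e_k\rangle$ for every $n$, which gives the identities in (9). By (7), $2p_k\ell_k\le2p_k(1-p_k)^2\le\frac12$. ∎

## B Proof of OOD generalization in Theorem 5.1

At a point $z=s(e_k-\mathbf 1/K)$, the entries $g_n$ with $n\ne k$ are equal, and all entries of $g$ sum to zero. So $g$ is also a multiple of $e_k-\mathbf 1/K$, with a factor independent of $k$. Since $Q^{(0)}=0$, Lemma A.1 and induction give scalars $a_t$ such that, throughout training,
$$
Q^{(t)}=\kappa a_t\,\mathbf V\big(I-\tfrac1K\mathbf 1\mathbf 1^\top\big)\mathbf V^\top=\kappa a_t\,(\mathbf V\mathbf V^\top-\bar v\bar v^\top).
$$
Every training feature has correct weight $a_t$, margins $\kappa a_t$, and loss $\phi(\kappa a_t)/K$. Hence training ends when $a_t$ first reaches $\alpha^*$, and exact stopping means $a_{T_1}=\alpha^*$.

By (9), each step before $T_1$ raises $a_t$ by $2hp_k\ell_k\le h/2$. As $a_t\ge0$, we have $p_k\ge1/K$, so the increase is at least $2h\epsilon/K$. This proves the bounds on $T_1$ and on $a=a_{T_1}$, and hence (1).

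Multiplying (1) by $\mathbf U^\top$ on the left and $\mathbf U$ on the right gives (2). Equation (3) is (7) divided by $K$. ∎

## C Proof of Theorem 5.3

Fix $k$ and omit it from $\ell,\mu,\bar\mu,\omega,\tau,\Delta,\Lambda$. Let $z=z^{(t)}$ be column $k$ of $\mathbf U^\top Q^{(T_1+t)}\mathbf U$. Choose $j\ne k$ with $z^{(0)}_j=\max_{n\ne k}z^{(0)}_n$.

### C.1 Two Observations

The first observation is that the largest incorrect weight stays largest and falls fastest.

**Lemma C.1.** *If $h\le1+e^\mu$, then at all times and for all $n\ne k$,*
$$
z_j\ge z_n,\qquad z_k-z_j\ge\mu,\qquad g_j\ge g_n.
$$

*Proof.* The first two inequalities hold at time $0$. Suppose they hold at time $t$. For $n\notin\{j,k\}$, (9) gives
$$
g_j-g_n=(p_j-p_n)\,(p_j+p_n+p_k-\|p\|^2).\tag{10}
$$
The second factor lies in $[0,1]$, because $\|p\|^2\le\max_ip_i=\max(p_j,p_k)$. The first factor is $p_j(1-e^{z_n-z_j})$, which lies in $[0,\,p_j(z_j-z_n)]$. Also $hp_j\le h/(1+e^{z_k-z_j})\le1$. Therefore
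$$
0\le h(g_j-g_n)\le z_j-z_n.
$$
So $g_j\ge g_n$ at time $t$, and $z_j\ge z_n$ at time $t+1$. Finally, $g_j$ is at least the mean $-g_k/(K-1)>0$ of the incorrect entries of $g$. Thus $z_j$ falls while $z_k$ rises, which preserves $z_k-z_j\ge\mu$. ∎

The second observation turns the stopping rule into bounds on margins.

**Lemma C.2.** *Let $m$ and $\bar m$ be the minimum and the mean of the margins of $z$. If $\ell(z)\le\epsilon$, then $\bar m\ge\kappa\alpha^*$. If $\ell(z)\ge\epsilon$, then $m\le\kappa\alpha^*$.*

*Proof.* Cauchy–Schwarz in (7) gives $\ell(z)\ge\frac\kappa2(1-p_k)^2$. Convexity of the exponential gives $1/p_k\ge1+(K-1)e^{-\bar m}$. Together they give $\ell(z)\ge\phi(\bar m)$, and the first claim follows.

Now suppose $m>\kappa\alpha^*>0$, and raise every incorrect coordinate to $z_k-m$. Along the way $p_k$ is the largest entry of $p$, so $\|p\|^2\le p_k$, and (9) gives $g_n>0$ for $n\neq k$. Hence $\ell(z)\le\phi(m)<\epsilon$. ∎

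### C.2 Cumulative Updates and Convergence

By (9), $\Delta$ increases by at most $h/2$ per step and never decreases, and the mean of the $\Lambda_n$ is $\Delta/(K-1)$. Summing $g_j\ge g_n$ over time and using $z_j\ge z_n$ gives
$$
0\le\Lambda_j-\Lambda_n\le z_j^{(0)}-z_n^{(0)}\le\omega.
$$
So the $\Lambda_n$ and their mean all lie in $[\Lambda_j-\omega,\Lambda_j]$. This proves (4).

The mean margin is $\bar\mu+\kappa\Delta$, and the minimum margin is $\mu+\Delta+\Lambda_j\ge\mu+\kappa\Delta$. By Lemma C.2, at every time,
$$
\ell\le\epsilon\ \Longrightarrow\ \Delta\ge\alpha^*-\bar\mu/\kappa,\qquad\qquad
\ell\ge\epsilon\ \Longrightarrow\ \Delta\le\alpha^*-\mu/\kappa.\tag{11}
$$

All margins stay at least $\mu$, so $p_k\ge1/(1+Ke^{-\mu})$. By (9), each time with $\ell>\epsilon$ adds at least $2h\epsilon/(1+Ke^{-\mu})$ to $\Delta$. By (11), the number of such times is therefore at most
$$
B_k=1+\frac{K(1+Ke^{-\mu})}{2\eta\epsilon}\Big(\alpha^*-\frac\mu\kappa\Big)_+.
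$$
Thus $\tau_k\le B_k$ and $T_2\le\sum_kB_k$.

Since $e^{\kappa\alpha^*}\le K/\sqrt\epsilon$, the bound $B_k$ is polynomial when $\mu\ge0$. When $\mu<0$, we have $h<2$. By (1), correct weights at time $T_1$ are nonnegative and all weights are at most $\kappa a$. Hence $-\mu\le\kappa a\le\kappa\alpha^*+2$, and $B_k$ is again polynomial.

The first implication in (11), at time $\tau$, gives the lower bound in (5). The second, at time $\tau-1$, gives the upper bound, which is trivial if $\tau=0$. Under exact stopping, the second implication applies at time $\tau$ itself. ∎

### C.3 Proof of Corollary 5.5

Under Assumption 5.4, (2) reads $\alpha_{u_k}=\gamma_k^2a$ and $\beta_{u_n,u_k}=-\gamma_n\gamma_ka/(K-1)$. The initial margins are therefore
$$
\kappa a\Big(\gamma_k^2+\frac{\gamma_k(\gamma_n-\gamma_k)}K\Big),\qquad n\ne k.
$$
They are at most $\kappa a$, since $|\gamma_n|,|\gamma_k|\le1$. By (5) and $0\le a-\alpha^*\le h/2$, the number $\Delta^{(\tau)}$ lies within $h/2$ of the interval $[a-\bar\mu/\kappa,\ a-\mu/\kappa]$. Under exact stopping it lies in this interval.

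Every point of the interval equals $(1-\gamma_k^2-\gamma_k\gamma_\alpha/K)a$ for some $\gamma_\alpha\in[\gamma_{\min}-\gamma_k,\gamma_{\max}-\gamma_k]$. This is the first identity in (6). The second follows from (4), because $\omega\le|\gamma_k|(\gamma_{\max}-\gamma_{\min})a/(K-1)$. ∎

## D Proof of Theorem 5.6

By Lemma A.1, $Q^{(T_1+t)}=Q^{(T_1)}+\mathbf UD^{(t)}\mathbf U^\top$. Multiply by $\mathbf V^\top$ on the left and $\mathbf V$ on the right. The loss is again (7) divided by $K$. ∎

## E Discussion about the Original Fine-tuning Theorem

This appendix compares our statements with those of [1]. The proofs above do not depend on it.

**The explicit bounds.** The detailed version of [1, Theorem 5.5] is [1, Theorem F.4], which disregards overshoot. Its bounds on $\Lambda$ are exactly (4). Its bounds on $\Delta$ have the form
$$
\kappa^{-1}\big[\log\big((K-1)(\theta/\sqrt\epsilon-1)\big)-m\big],
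$$
where $m=(\gamma_k^2+\frac{\gamma_k\gamma_n}{K-1})\alpha^*$ is an initial margin. (We read $\alpha^*$ as multiplying both terms, as the initial weights in that proof require.) The upper bound takes $\theta=1$ and the smallest margin. The lower bound takes $\theta^2=\frac{K+1}{2K}$ and the largest margin. Under exact stopping, our bounds use the intermediate value $\theta^2=\frac K{2(K-1)}$, with the smallest margin and the mean margin respectively. So they imply both.

**The range of the constants.** With $\lambda=\log(K/\sqrt\epsilon)$, the estimates printed in [1, Theorem 5.5] are
$$
\Delta_k=\Theta\Big(\big(1-\gamma_k^2-\tfrac{\gamma_k\gamma_\alpha}K\big)\lambda\Big),\qquad
\Lambda_{n,k}=\Theta\Big(\frac{\Delta_k+\gamma_k\gamma_\beta\lambda}K\Big),\tag{12}
$$
with $\gamma_\alpha,\gamma_\beta\in[\gamma_{\min},\gamma_{\max}]$. Take $d\ge2K$ and $\gamma_{\min}=\gamma_{\max}=\sqrt{K/(K+1)}$. The first expression in (12) is then zero. But (6) gives $\Delta_k^{(\tau_k)}=a/(K+1)+\rho$, which is unbounded as $\epsilon\to0$, and $\Delta_k$ only grows afterwards. So (12) cannot hold in general.

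**The printed estimates for large $K$.** Let $K\to\infty$ with $\eta=O(1)$, $\epsilon\le1/8$, $\log(1/\epsilon)=o(K)$, and $|\gamma_k|$ bounded away from $1$. Then (12) holds as printed at time $\tau_k$, with $\gamma_\alpha=\gamma_\beta=\gamma_k$.

To see this, note that $a=(1+o(1))\lambda$, so (6) gives $\Delta_k=(1-\gamma_k^2+o(1))\lambda$. Also $\omega=o(1)$ and $\mu\ge-o(1)$. For large $K$, Lemma C.1 therefore gives
$$
g_j/p_j=p_j+p_k-\|p\|^2\ge\min(p_j,p_k)\ge p_j/2\ge p_n/2.
$$
The gap $z_j-z_n$ never grows, so $p_j-p_n\le\omega p_j$. Then (10) yields $0\le g_j-g_n\le3\omega g_j$. Summing over time gives $\Lambda_{n,k}=(1+o(1))\Delta_k/K$, and (12) follows.

**The final time.** In [1], $T_2$ is identified with $\max_k\tau_k$. This agrees with our definition when $\epsilon\le1/4$. Indeed, $p_n>p_k$ would give $2\ell>(1-p_k)^2+p_k^2\ge\frac12$. So once $\ell\le\epsilon$, all margins are nonnegative. As in Lemma C.2, every incorrect $g_n$ is then positive, so the margins grow and the loss keeps decreasing. Theorem 5.6 holds at every time, so it covers either definition for all $\epsilon$.

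**Incorrect weights can rise.** The proof in [1] passes through Lemma F.2 there, which asserts that all incorrect weights decrease when $\epsilon>K^2e^{-2(K-1)^2}$. That assertion does need a restriction on $\epsilon$. For $K=3$ and $(\gamma_1,\gamma_2,\gamma_3)=(\frac14,-1,1)$, the first column starts at $a(\frac1{16},\frac18,-\frac18)$. As $\epsilon\to0$ we have $p\to e_2$, so $g_3<0$ by (9), and $\beta_{u_3,u_1}$ rises in the first step. Lemma C.1 still applies, since it needs only the largest incorrect weight to fall.
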